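# When the Degree of Sum of Squares Ellipsoid Bounds Is Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of squares (SOS) method of Nie and Demmel encloses the solutions $x$ of a perturbed polynomial system $\phi(x,\mu)=0$, $|\mu|\le\epsilon$, in an ellipsoid of small trace. We ask whether a given relative accuracy can be reached at a degree that does not depend on conditioning. For complex $x$ and $\mu$ it always can, if the comparison allows a slightly larger perturbation: an explicit degree, independent of the coefficients and of $\epsilon$, gives at most $1+\delta$ times the minimum trace for $(1+\delta)\epsilon$. For real solutions near an isolated root of corank one or two, with a regular unfolding and small $\epsilon$, relative error $\delta$ is reached at a degree that depends only on $\delta$, the order of the root and the degree of the equations. At corank three this fails. Degree $N$ can then lose a factor $\epsilon^{-c/N}$, and the order $1/N$ of this exponent is sharp.

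**Key words:** Degree bound, Ellipsoid, Multiple root, Perturbation, Positivstellensatz, Sum of squares (SOS)

## 1. Introduction

We study the degree that SOS certificates need in order to give tight error bounds for a system

$$\phi_1(x,\mu)=\dots=\phi_s(x,\mu)=0,\qquad |\mu|\le\epsilon,\qquad |x|\le R. \tag{1.1}$$

Here $x$ has $n$ components, the perturbation $\mu$ has $r$ components, and the $\phi_i$ are polynomials of degree at most $D$, where $D\ge3$. The last inequality serves to single out one root, and it is omitted if $R=\infty$. The *solution set* $\mathcal S(\epsilon)$ consists of all $x$ that satisfy (1.1) for some $\mu$.

A small example is

$$x_2^2-x_1^3=\mu_1,\qquad x_1^4=\mu_2 .$$

Its real solution set extends from about $x_1=-\epsilon^{1/3}$ to $x_1=\epsilon^{1/4}$ and has width of order $\epsilon^{3/8}$. It is thin, the unperturbed root lies near one end, and linearization gives no bound for it.

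Building on [6], Nie and Demmel [14] proposed to enclose such sets in ellipsoids computed by semidefinite programming. Let $p(\epsilon)$ be the minimum trace of an enclosing ellipsoid, and let $p_N(\epsilon)$ be the trace obtained at degree $N$. They proved that $p_N\to p$ under an Archimedean assumption, and they left the required degree open.

Much is now known when the constraints are fixed. After [15,1], the optimal dependence of the degree on the error was determined in [2,21]. Huang [10] bounds the degree of finite convergence under the classical optimality conditions, and [20] returns to the ellipsoid problem. All these degree bounds contain constants that depend on the constraints, and the degree needed for exactness can be unbounded along a family of constraints [9]. The bounds of [13] do not depend on the coefficients, but their certificates have denominators, which make the search for an ellipsoid nonconvex [14, Section 5.1].

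In perturbation analysis the constraints are not fixed. The solution set shrinks with $\epsilon$, the system may be arbitrarily ill conditioned, and the error must be small relative to the unknown size of the solution set. We prove three results in this setting.

1. *Complex solutions* (Theorem 5.4). Let $x$ and $\mu$ be complex, let $R=\infty$, and put $\Delta=D^{\min(s,n+r)}$. For every system, every $\epsilon>0$ and every $0<\delta\le1$,
$$p_N(\epsilon)\le(1+\delta)\,p\big((1+\delta)\epsilon\big)\quad\text{if}\quad N\ge C\Delta^2\,\frac{(n+r)^3}{\delta^2}\log\frac{n+r}{\delta},$$
where $C$ is an absolute constant. No smoothness, finiteness or Archimedean assumption is made. A degree of $\Delta/D^2$ can be necessary (Example 1).

2. *Real roots of corank one or two* (Theorem 6.2). Suppose that the Jacobian in $(x,\mu)$ has rank $s$ at the root $0$, and that $|\phi(x,0)|\ge c|x|^m$ near it. Then $p_N(\epsilon)\le(1+\delta)p(\epsilon)$ for small $R$ and $\epsilon$, with $N=N(m,D,\delta)$. For fixed $m,D,\delta$, the semidefinite program has size polynomial in $n,r,s$.

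3. *Real roots of any corank* (Theorem 6.5 and Example 2). At an isolated real root, the ratio $p_N/p$ is at most $(1+\epsilon)\epsilon^{-C/N}$ for large $N$ and small $\epsilon$, with $C$ depending on the system. For an explicit system in three variables it is at least $c\,\epsilon^{-1/(15N+9)}$. So the first result is false over the reals, and the second is false at corank three.

We write $|\cdot|$ for the Euclidean norm and $v=(x,\mu)$. The letters $c,C$ denote positive constants that may change from line to line.

Sections 2 and 3 set up the relaxation and some rules for handling certificates. Section 4 lists the known theorems that we use. Sections 5 and 6 treat complex and real solutions, and Section 7 contains the two lower bounds.

## 2. Ellipsoid Bounds for Perturbed Systems

For a positive definite matrix $P$ let

$$\mathcal E(P,z)=\{x:(x-z)^TP^{-1}(x-z)\le1\}.$$

For a set $A$, let $T(A)$ be the infimum of $\operatorname{trace}(P)$ over the ellipsoids containing $A$. Thus $p(\epsilon)=T(\mathcal S(\epsilon))$.

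For a unit vector $a$ and $\eta,b>0$ we have

$$\big(\sqrt{a^TPa}+\eta\big)^2\le a^T\big((1+b)P+(1+1/b)\eta^2I\big)a. \tag{2.1}$$

Comparing support functions and optimizing $b$, we see that $\sqrt{T(A)}$ changes by at most $\eta\sqrt n$ when the convex hull of $A\subset\mathbb R^n$ moves by $\eta$ in the Hausdorff metric.

Put $g_1=\epsilon^2-|\mu|^2$ and $g_2=R^2-|x|^2$. We say that $f\preceq f'$ *at degree $N$* if

$$f'-f=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sum_i\lambda_i\phi_i, \tag{2.2}$$

where the $\sigma_j$ are SOS, the $\lambda_i$ are polynomials, and each term has degree at most $N$. The term $\sigma_2g_2$ is absent if $R=\infty$. The relaxation of [14] is

$$p_N(\epsilon)=\inf\{\operatorname{trace}(P):\ (x-z)^TP^{-1}(x-z)\preceq1\text{ at degree }N\}.$$

In [14] the bound is placed on the degrees of the multipliers, which shifts $N$ by at most $D$. Clearly $p_N\ge p$.

When $x$, $\mu$ and the coefficients are complex, we take $R=\infty$ and split the variables and equations into real and imaginary parts. The resulting quantities, for ellipsoids in $\mathbb R^{2n}$, are denoted by $p^{\mathbb C}$ and $p_N^{\mathbb C}$.

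## 3. Inequalities between SOS Polynomials

LEMMA 3.1. *Let $\sigma$ be SOS, $\theta>0$ and $k\ge1$.*

(i) *If a univariate polynomial $\pi$ is nonnegative on $[0,\infty)$, then $\pi(\sigma)$ is SOS.*

(ii) *Each of $\sigma\preceq\theta$ and $\sigma^k\preceq\theta^k$ implies the other, at a degree larger by at most $k\deg\sigma$.*

(iii) *Let $\epsilon\le R<\infty$. Suppose the monomials of $H$ have degrees between $2j$ and $2j'$, and let $\|H\|_1$ be the sum of the absolute values of its coefficients. Then, at degree $2j'$,*
$$\pm H\preceq\|H\|_1\sum_{i=0}^{j'-j}(2R^2)^i\,|v|^{2j}.$$

*Proof.* For (i), write $\pi(t)=s_0(t)+ts_1(t)$ with $s_0,s_1$ SOS.

For (ii), one direction follows on multiplying $\theta-\sigma$ by $\sum_{i<k}\theta^{k-1-i}\sigma^i$. The other follows from (i) with $\pi(t)=t^k-\theta^k-k\theta^{k-1}(t-\theta)$.

For (iii), write each monomial as a product $ab$ of monomials with degrees in $[j,j']$. Then use $\pm2ab\preceq a^2+b^2$, $a^2\preceq|v|^{2\deg a}$ and $|v|^2\preceq2R^2$. □

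## 4. Some Theorems from Real and Complex Geometry

The quadratic module generated by $F_1,\dots,F_l$ consists of the sums $\sigma_0+\sum\sigma_iF_i$ with $\sigma_i$ SOS. It is *Archimedean* if it contains a constant minus the sum of the squares of the variables.

THEOREM 4.1 (Putinar [16]). *If this module is Archimedean, it contains every polynomial that is positive on $\{F_1\ge0,\dots,F_l\ge0\}$.*

THEOREM 4.2 (Stengle [19], see [3]). *Consider polynomial equations and weak inequalities over a real closed field. Let $\mathcal T$ be the ideal of the equations plus the quadratic module generated by all products of the inequalities. If $f>0$ on the solution set, then $\sigma f=1+\tau$ for some $\sigma,\tau\in\mathcal T$. If $f=0$ on the solution set, then $-f^{2e}\in\mathcal T$ for some $e\ge1$.*

THEOREM 4.3 (Bochnak and Risler [4]). *A nonnegative real analytic germ in at most two variables is a sum of squares of analytic germs.*

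By the Morse lemma with parameters, the same conclusion holds in any number of variables at a zero where the Hessian has corank at most two.

We also use a standard consequence of quantifier elimination [3] and Puiseux's theorem. A semialgebraic function of a small variable $t>0$ has a convergent Laurent expansion in $t^{1/e}$ with finite principal part. The integer $e$ can be chosen in terms of the defining formula alone, independently of the real constants in that formula. The germs of such functions form a real closed field.

The *degree* of a complex algebraic set is the sum of the degrees of its irreducible components. It is submultiplicative under intersection, and it does not increase on passing to the closure of a linear image. The set $\{\phi=0\}$ has degree at most $\Delta=D^{\min(s,n+r)}$; see [8].

An irreducible projective variety $X$ of dimension $k$ and degree $\nu$ has a *Chow form* [7]. This is a nonzero polynomial in $k+1$ linear forms, homogeneous of degree $\nu$ in each, which vanishes exactly when the forms have a common zero on $X$. If all forms but one are fixed, it is a constant times the product of the values of the remaining form at $\nu$ points of $X$.

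THEOREM 4.4 (Kollár [12]). *If a polynomial $Z$ vanishes at all complex zeros of $\phi$, then $Z^e=\sum\lambda_i\phi_i$ with $e\le\Delta$ and $\deg(\lambda_i\phi_i)\le(1+\deg Z)\Delta$.*

THEOREM 4.5 (Skoda [18]). *Let $\Omega\subset\mathbb C^d$ be a bounded convex domain. Let $G=(G_1,\dots,G_l)$ be holomorphic on $\Omega$ with $\inf|G|>0$, and put $q=\min(d,l-1)$. Then there is a holomorphic $H=(H_1,\dots,H_l)$ with*
$$\sum G_iH_i=1,\qquad\int_\Omega|H|^2|G|^{-4q}\le2\int_\Omega|G|^{-4q-2}.$$

## 5. Degree Bounds for Complex Solutions

All constants in this section are absolute.

A bound $|w|<1$ on the solutions says that the variety traced by $(1/w,\mu)$ avoids a fixed convex set. We separate the variety from that set with estimates that involve only its degree. The combination of Chow forms with Skoda's theorem goes back to Brownawell's work on the Nullstellensatz [5]. Estimates related to the next lemma appear there and in [11].

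LEMMA 5.1. *Let $\Gamma\subset\mathbb C^d$ be an algebraic set of degree at most $\nu$, and let $\operatorname{dist}(a,\Gamma)\ge\eta$, where $0<\eta\le1$. There is a polynomial $G$ of degree at most $d\nu$ that vanishes on $\Gamma$ and satisfies*
$$G(a)=1,\qquad|G(\zeta)|\le(12d/\eta)^{d\nu}\quad\text{for }|\zeta-a|\le5.$$

*Proof.* Take $a=0$. By multiplying over the components, we may assume that $\Gamma$ is irreducible, of degree $\nu$ and dimension $k<d$. Let $\mathcal C$ be the Chow form of its projective closure. We write its arguments as affine forms $\ell_i-c_i$, $0\le i\le k$, with $\ell_i$ linear.

Let $M_j$ be the maximum of $|\mathcal C|$ subject to $|\ell_i|\le1$ and $|c_i|\le5$ for all $i$, and $c_i=0$ for $i<j$. Then $M_0>0$.

Fix all arguments except the $j$th at a point where $M_j$ is attained. As a function of the $j$th argument,
$$\mathcal C=A\prod_{i=1}^{\nu}\big(\ell_j(b_i)-c_jb_i^0\big),$$
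where the points $(b_i^0:b_i)$ lie in the closure of $\Gamma$. By the distance assumption we can normalize them so that $|b_i|=1$ and $|b_i^0|\le1/\eta$. Hence $M_j\le|A|(6/\eta)^\nu$.

The mean of $\log|\ell(b_i)|$ over unit forms $\ell$ is $-\frac12\sum_{l=1}^{d-1}1/l\ge-\frac12\log(3d)$. Taking $c_j=0$ and a suitable $\ell_j$ therefore gives $M_{j+1}\ge|A|(3d)^{-\nu/2}$. It follows that
$$M_0\le(12d/\eta)^{d\nu}M_{k+1}.$$

Choose $\ell_0,\dots,\ell_k$ attaining $M_{k+1}$, and substitute $c_i=\ell_i(\zeta)$ into $\mathcal C$. The resulting polynomial in $\zeta$ has degree at most $d\nu$ and vanishes on $\Gamma$. Its modulus is $M_{k+1}$ at $0$ and at most $M_0$ for $|\zeta|\le5$. Divide it by its value at $0$. □

Now put $d=r+1$ and
$$E=\{(u,\mu)\in\mathbb C\times\mathbb C^r:|u|\le1,\ |\mu|\le1\},\qquad m_\beta(\mu)=\sqrt{|\beta|!/\beta!}\;\mu^\beta .$$
Here $\beta$ is a multi-index and $|\beta|$ is the sum of its entries.

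LEMMA 5.2. *Let $0<\eta\le1/3$ and $\nu\ge1$. Suppose an algebraic set $\Gamma$ of degree at most $\nu$ misses the interior of $(1+3\eta)E$. Then there is a polynomial $f=\sum f_{j\beta}u^jm_\beta$ of degree at most $Cd^2\nu\eta^{-1}\log(d/\eta)$ such that*
$$f=1\ \text{ on }\Gamma,\qquad\sum|f_{j\beta}|\le1/4 .$$

*Proof.* Put $\Lambda=d\nu\log(12d/\eta)$, and let $\Omega$ be the interior of $(1+2\eta)E$. It has diameter less than $5$ and distance at least $\eta$ from $\Gamma$.

Consider the polynomials of degree at most $d\nu$ that vanish on $\Gamma$, with the supremum norm on $\Omega$. This space has dimension $l\le(d\nu+1)^d=\exp O(\Lambda)$. Let $G_1,\dots,G_l$ be an Auerbach basis. Thus each $G_i$ has norm one, and every element of norm one has coordinates of modulus at most one. Lemma 5.1 gives $\sum_i|G_i(a)|\ge\exp(-\Lambda)$ at each $a\in\Omega$. Therefore
$$l^{-1}\exp(-2\Lambda)\le|G|^2\le l\quad\text{on }\Omega .$$

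Theorem 4.5 yields $\sum G_iH_i=1$ with $\int_\Omega|H|^2\le\exp O(d\Lambda)$. The mean value inequality on balls of radius $\eta$ then gives $|H|\le\exp O(d\Lambda)$ on $(1+\eta)E$.

Let $H_i^{(k)}$ be the Taylor polynomial of $H_i$ of degree $k$ at $0$, and put $f=1-\sum G_iH_i^{(k)}$. Then $f=1$ on $\Gamma$. Cauchy's estimates on complex lines through $0$ give
$$\sup_E|f|\le(1+\eta)^{-k}\exp O(d\Lambda).$$

The functions $u^jm_\beta$ are orthogonal for the uniform probability measure on $\{|u|=|\mu|=1\}$, with squared norms $\binom{|\beta|+r-1}{r-1}^{-1}$. Hence
$$\sum|f_{j\beta}|\le(k+d\nu+1)^{2d}\sup_E|f| .$$
This is at most $1/4$ for $k=\lceil Cd\Lambda/\eta\rceil$ with $C$ large. □

The following Positivstellensatz is the core of the complex case. It does not require the solution set to be bounded.

THEOREM 5.3. *Let $w\in\mathbb C[x,\mu]$ have degree at most $b$, where $b\ge1$. Let $M>0$ and $0<\eta\le1$. Suppose that $|w|\le M$ at every complex zero of $\phi$ with $|\mu|\le(1+\eta)\epsilon$. Then*
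$$|w|^2\preceq(1+\eta)^2M^2\quad\text{at degree}\quad C\,b^2\Delta^2r^2\eta^{-1}\log(2r/\eta).$$

*Proof.* By scaling $\mu$ and $w$, assume that $\epsilon=1$ and $(1+\eta)M=1$. Let $\Gamma$ be the Zariski closure of the projection of $\{\phi=0,\ uw=1\}$ to the coordinates $(u,\mu)$. Its degree is at most $2b\Delta$.

Every point of the projection has $|u|\ge1+\eta$ or $|\mu|\ge1+\eta$. The projection is constructible, so its Zariski and Euclidean closures agree. Hence $\Gamma$ misses the interior of $(1+\eta)E$.

Take $f$ from Lemma 5.2, applied with $\eta/3$, and an integer $K\ge1$ with
$$\deg f<K\le Cr^2b\Delta\eta^{-1}\log(2r/\eta).$$
Put
$$W=\sum f_{j\beta}\,w^{K-j}m_\beta(\mu),\qquad Z=w^K-W .$$
The polynomial $Z$ has degree at most $2bK$. It vanishes at the zeros of $\phi$ with $w\ne0$ because $f=1$ on $\Gamma$, and at those with $w=0$ because $K>\deg f$.

Multiply the identity of Theorem 4.4 by $\bar Z^e$ and take real parts. This gives $|Z|^{2e}\preceq0$. By Lemma 3.1(ii), $|Z|^2\preceq1/4$ at degree $O(bK\Delta)$.

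Since $\sum_{|\beta|=i}|m_\beta|^2=|\mu|^{2i}$, we have $|m_\beta|^2\preceq1$. The Cauchy–Schwarz inequality, whose defect is SOS, and Lemma 3.1(i) now give
$$|W|^2\preceq\tfrac14\sum|f_{j\beta}|\,|w|^{2(K-j)}\preceq\tfrac1{16}\big(1+|w|^{2K}\big).$$
Consequently
$$|w|^{2K}\preceq2|Z|^2+2|W|^2\preceq\tfrac58+\tfrac18|w|^{2K}.$$
So $|w|^{2K}\preceq1$, and Lemma 3.1(ii) gives $|w|^2\preceq1$. All degrees are $O(bK\Delta)$. □

THEOREM 5.4. *There is an absolute constant $C$ such that, for every complex system, every $\epsilon>0$ and every $0<\delta\le1$,*
$$p^{\mathbb C}(\epsilon)\le p_N^{\mathbb C}(\epsilon)\le(1+\delta)\,p^{\mathbb C}\big((1+\delta)\epsilon\big)$$
*whenever $N\ge C\Delta^2(n+r)^3\delta^{-2}\log((n+r)/\delta)$.*

*Proof.* Let $\mathcal E(P,z)$ contain $\mathcal S((1+\delta)\epsilon)$. If there is no such ellipsoid, there is nothing to prove. After translating and scaling $x$, assume that $z=0$ and $\operatorname{trace}(P)=1$. Then $|x|\le1$ on the ellipsoid. Put $\theta=\delta/(100\sqrt n)$.

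Let $a\in\mathbb R^{2n}$ be a unit vector, let $c_a=\sqrt{a^TPa}\le1$, and let $\ell$ be the complex linear form with real part $a^Tx$. On the ellipsoid, $|1+\theta\ell|^2\le1+2\theta c_a+\theta^2$. Theorem 5.3 with $\eta=\theta^2$ gives, at a degree of the stated order,
$$1+2\theta a^Tx\preceq|1+\theta\ell|^2\preceq(1+\theta^2)^2(1+2\theta c_a+\theta^2).$$
Hence $a^Tx\preceq c_a+7\theta$.

Put $P'=(1+\delta/8)P+49(1+8/\delta)\theta^2I$, so that $\operatorname{trace}(P')\le1+\delta/4$. By (2.1), the vector $X=P'^{-1/2}x$ satisfies $a^TX\preceq1$ for every unit vector $a$. The identity
$$2(1-t^2)=(1+t)^2(1-t)+(1-t)^2(1+t) \tag{5.1}$$
and Lemma 3.1(ii) give $(a^TX)^{2k}\preceq1$, at a degree larger by at most $2k+2$.

Now average over the unit sphere. By Carathéodory's theorem the average is a finite convex combination, so
$$c_k|X|^{2k}\preceq1,\qquad c_k=\prod_{j=0}^{k-1}\frac{2j+1}{2j+2n}\ge(2k)^{-n}.$$
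Thus $|X|^2\preceq(2k)^{n/k}\le1+\delta/4$ for $k=\lceil Cn^2/\delta^2\rceil$. This certifies an ellipsoid of trace at most $(1+\delta/4)^2\le1+\delta$. □

REMARK.

(i) If $\phi$ is real, then $p_N\le p_N^{\mathbb C}$. Indeed, restrict a certificate to real $(x,\mu)$. The quadratic form of the ellipsoid exceeds that of its projection to $\mathbb R^n$ by a sum of squares, and the projection has smaller trace. So at the degree of Theorem 5.4 the real relaxation also satisfies $p_N(\epsilon)\le(1+\delta)p^{\mathbb C}((1+\delta)\epsilon)$.

(ii) The theorem concerns degrees. The coefficients of a certificate may still be large when the system is ill conditioned.

## 6. Degree Bounds for Real Solutions

From now on the system is real and $0<\epsilon\le R<\infty$, unless stated otherwise.

### 6.1. ROOTS OF CORANK ONE OR TWO

ASSUMPTION 6.1. We have $\phi(0,0)=0$, and the following hold.

(a) The Jacobian of $\phi$ with respect to $(x,\mu)$ has rank $s$ at the origin (the unfolding is *regular*).

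(b) The kernel $\mathcal Y$ of the Jacobian with respect to $x$ at the origin has dimension one or two (the *corank*).

(c) For an integer $m$ (the *order*) and some $c>0$, $|\phi(x,0)|\ge c|x|^m$ for all real $x$ near $0$.

Condition (a) holds, for example, if the constant terms are perturbed independently. Condition (c) holds if the root has multiplicity at most $m$, since all monomials of degree $m$ then lie in the local ideal.

THEOREM 6.2. *For all $m$, $D$ and $\delta>0$ there is an integer $N=N(m,D,\delta)$ with the following property. If a system satisfies Assumption 6.1 and $R$ is sufficiently small, then*
$$p_N(\epsilon)\le(1+\delta)\,p(\epsilon)$$
*for all sufficiently small $\epsilon$. The thresholds for $R$ and $\epsilon$ may depend on the system.*

We first reduce the problem to the space $\mathcal Y$. Write $x=y+x'$ with $y\in\mathcal Y$ and $x'\perp\mathcal Y$. Near the origin, $V=\{\phi=0\}$ is an analytic manifold. The Hessian of $|\mu|^2$ on $V$ has kernel $\mathcal Y\times\{0\}$. The Morse lemma with parameter $y$ gives analytic coordinates $(y,u)$ on $V$ in which
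$$|\mu|^2=|u|^2+h_0(y),\qquad x'=O(|u|+|y|^2).$$
Here $h_0\ge0$ has zero Hessian, so it vanishes to order at least four. On $V$,
$$|x|^m\le C|\phi(x,0)-\phi(x,\mu)|\le C|\mu| .$$
Hence $h_0\ge c|y|^{2m}$ and $m\ge2$. For small $R$, the solutions of (1.1) shrink to the origin as $\epsilon\to0$.

Let $h$ be the Taylor polynomial of $h_0$ of degree $2m$, plus a large multiple of $|y|^{2m+2}$. Then $h$ is positive on $\mathcal Y\setminus\{0\}$ and tends to infinity at infinity. Also $h/h_0\to1$ at $0$.

The maximum of $|y|$ on $\{h\le\epsilon^2\}$ is asymptotic to a constant times $\kappa:=\epsilon^{1/L}$, where $2\le L\le m$. By the statement on Puiseux expansions in Section 4, $L$ belongs to a finite set of rationals that depends only on $m$. Scale $x$ so that the constant is one.

For each unit vector $\ell\in\mathcal Y$, the limit
$$c(\ell)=\lim_{\epsilon\to0}\kappa^{-1}\max\{\ell^Ty:h(y)\le\epsilon^2\}$$
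exists by semialgebraicity. It is the support function of a compact convex set $\Sigma$ in the unit ball, which contains $0$ and a unit vector. Taking $\epsilon^2=h(y)$ shows that, as $y\to0$,
$$|y|\le(1+o(1))\,h^{1/2L},\qquad\ell^Ty\le(c(\ell)+o(1))\,h^{1/2L}. \tag{6.1}$$

The projection of $\mathcal S(\epsilon)$ to $\mathcal Y$ is $\{h_0\le\epsilon^2\}$, and $x'=O(\kappa^2)$ on $\mathcal S(\epsilon)$. So the convex hull of $\kappa^{-1}\mathcal S(\epsilon)$ tends to $\Sigma$, and
$$p(\epsilon)=(T(\Sigma)+o(1))\,\kappa^2,\qquad T(\Sigma)\ge1/4. \tag{6.2}$$

The next lemma turns homogeneous relations between germs into certificates whose degree does not depend on the germs.

LEMMA 6.3. *Let $R$ be sufficiently small. Let $a_0=h$, and let $a_1,\dots,a_l$ be analytic germs in $y$. Give them positive rational weights $\omega_i$, with $\omega_0=2L$. Let $\mathcal F$ be a finite set of weighted homogeneous polynomials. Suppose that near $0$*
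$$|a_i|\le Bh^{\omega_i/2L}\quad(i\ge1),\qquad F(a_0,\dots,a_l)\ge0\quad(F\in\mathcal F).$$
*Let $\Psi$ be a polynomial that is positive on*
$$\Theta=\{A\in\mathbb R^{l+1}:\ 0\le A_0\le1,\ \ |A_i|\le B\ (i\ge1),\ \ F(A)\ge0\ (F\in\mathcal F)\}.$$
*Put $\tilde A_i=\kappa^{-\omega_i}\tilde a_i$, where $\tilde a_i$ is a Taylor polynomial of $a_i$ of suitably high order. Then $\Psi(\tilde A)\succeq0$ for small $\epsilon$. The order and the degree depend only on $m,D,\omega,B,\mathcal F$ and $\Psi$.*

*Proof.* Suppose a polynomial $f$ agrees on $V$ with a sum of squares of analytic germs, apart from terms of order at least $2k$. Truncate these germs and the analytic multipliers of the $\phi_i$. We get $f=\sigma+\sum\lambda_i\phi_i+H$, where $\sigma$ is SOS and $H$ has no terms of degree below $2k$. By Lemma 3.1(iii),
$$f\succeq-C|v|^{2k}. \tag{6.3}$$
The degree depends only on $\deg f$, $k$ and $D$, and $C$ is independent of $\epsilon\le R\le1$.

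For large $C$, the germ $C|\mu|^2-|v|^{2m}$ is nonnegative on $V$, and its Hessian has corank at most two. By Theorem 4.3 and (6.3) with $k=m+1$,
$$|v|^{2m}\preceq C\epsilon^2+CR^2|v|^{2m}.$$
Fix $R$ with $CR^2\le1/2$. Then $|v|^{2m}\preceq C\epsilon^2$. For $k=mj$, inequality (6.3) becomes
$$f\succeq-C\epsilon^{2j}. \tag{6.4}$$

Add to $\mathcal F$ the polynomial $A_0$ and, for each $i\ge1$, a polynomial $B^{2b}A_0^{2b'}-A_i^{2b}$ with positive integers $b,b'$ satisfying $b'/b=\omega_i/2L$. Every $F(a)$ is a sum of squares by Theorem 4.3.

Choose $j$ so that $2Lj$ exceeds the weighted degrees of all $F$, and take Taylor polynomials of order $2mj+2$. Apply (6.4) to $F(\tilde a)$ and use homogeneity. For every fixed $\eta>0$ and all small $\epsilon$ we obtain $F(\tilde A)+\eta\succeq0$. Applying (6.4) with $j=2$ to $(1+\eta/2)|\mu|^2-h$ gives $1+\eta-\tilde A_0\succeq0$ in the same way.

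The polynomials $F+\eta$ and $1+\eta-A_0$ generate an Archimedean module, by (5.1) and Lemma 3.1(ii). By compactness, $\Psi$ is positive on the set they define if $\eta$ is small in terms of the listed data. Take the representation of $\Psi$ given by Theorem 4.1, and substitute $\tilde A$. □

Even powers of $\ell^Ty$ do not distinguish $c(\ell)$ from $c(-\ell)$. These numbers can differ, as in the example of the introduction. To locate the center of the ellipsoid we need further germs, with bounds that are uniform over all systems. They come from a square root of $-1$.

LEMMA 6.4. *Let $f$ be a real univariate polynomial of degree $d\ge2$ with $f\ge1$ on $\mathbb R$. Let $\eta>0$ and $0\le\theta\le1-\eta$. There are unique real polynomials $I,J$ such that $\deg I<d$,*
$$1+I^2=(f-\theta)J,$$
*and $I=\mathrm i$ at the zeros of $f-\theta$ in the upper half-plane. They satisfy $|I|,|J|\le C(d,\eta)(1+|f|)$ on all of $\mathbb C$.*

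*Proof.* For $\theta'\in\mathbb C\setminus[1,\infty)$, the polynomial $f-\theta'$ has no real zeros. Let $I_{\theta'}$ be the Hermite interpolant, at these zeros, of the locally constant function $\mathrm i\,\operatorname{sign}\operatorname{Im}\zeta$. By Hermite's contour integral formula it is holomorphic in $\theta'$. The stated conditions say precisely that $I=I_\theta$, and this polynomial is real by symmetry.

Put $\rho=\eta/2d$. Since $f$ has fewer than $d$ critical values, some circle about $\theta$ of radius less than $\eta$ has distance at least $\rho$ from all of them. For $\theta'$ on this circle,
$$I_{\theta'}(\zeta)=\sum_{f(\zeta_j)=\theta'}\pm\,\mathrm i\,\frac{f(\zeta)-\theta'}{f'(\zeta_j)(\zeta-\zeta_j)} .$$

Let $\rho'=\min(\rho,|f(\zeta)-\theta'|)$. The branch of $f^{-1}$ through $\zeta_j$ is univalent on the open disc of radius $\rho'$ about $\theta'$, and it omits $\zeta$. Koebe's one-quarter theorem gives $|f'(\zeta_j)(\zeta-\zeta_j)|\ge\rho'/4$. Hence
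$$|I_{\theta'}(\zeta)|\le4d\max\big(1,|f(\zeta)-\theta'|/\rho\big).$$

The maximum principle in $\theta'$ gives the bound for $I$. The bound for $J$ follows from the identity where $|f-\theta|\ge1$, and from the maximum principle in $\zeta$ elsewhere. □

*Proof of Theorem 6.2.* Assume $\delta\le1/4$. It suffices to obtain the factor $1+O(\delta)$ with an absolute implied constant.

We construct data for Lemma 6.3 that include the coordinates of $y$, with weight one. We also construct a polytope $\Pi\subset\mathcal Y$ that lies in the $5\delta$-neighborhood of $\Sigma$ and contains the projection of $\Theta$ to these coordinates. The weights, $B$, $\mathcal F$ and $\Pi$ will range over a finite list that depends only on $m$ and $\delta$.

If $\dim\mathcal Y=1$, then $\Sigma=[-1,1]$. Take $a_1=y$, $B=1+\delta$, $\mathcal F=\emptyset$ and $\Pi=[-B,B]$, and go to Step 4. In Steps 1–3 we identify $\mathcal Y$ with $\mathbb R^2$.

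*Step 1: square roots along a direction.* Fix a $\delta$-net of unit vectors. For $\ell$ in the net, let $\gamma=\gamma_\ell$ be the multiple of $\delta$ with $c(\ell)<\gamma\le c(\ell)+\delta$. Use orthonormal coordinates $(\xi,\zeta)$ with $\xi=\ell^Ty$.

By (6.1) and the positivity of $h$ away from $0$, for small $\xi>0$ the polynomial
$$f(\zeta)=\gamma^{2L}h(\xi,\zeta)/\xi^{2L}$$
is at least $1$ on $\mathbb R$. Its degree is $d=2m+2$. For $\theta\in[0,1-\delta/3]$, take $I,J$ from Lemma 6.4.

Their coefficients are semialgebraic functions of $\xi$. They are defined by formulas from a finite list that depends only on $m$, apart from real constants. So they are meromorphic in $t=\xi^{1/e}$, with real Laurent coefficients, for some $e=e(m)$. We choose $e$ so that $2Le$ is an integer.

Let $H$ be $I$ or $J$. We claim that
$$|H|\le C_1(1+|f|)\quad\text{for all small complex }t\ne0\text{ and all }\zeta\in\mathbb C, \tag{6.5}$$
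where $C_1$ depends only on $m$ and $\delta$.

Let $\chi_j(t,w)$ be the $j$th elementary symmetric function of the values of $H$ at the $d$ roots of $f=w$. It is a polynomial in $w$ whose coefficients are meromorphic in $t$. For $t>0$, Lemma 6.4 gives $|\chi_j|\le C(m,\delta)(1+|w|)^j$. So $\chi_j$ has degree at most $j$ in $w$, and for $t>0$ its coefficients are bounded in terms of $m$ and $\delta$.

These coefficients therefore have no pole at $0$, and twice the bound holds for small complex $t$. The usual estimate of the roots of a monic polynomial by its coefficients now gives (6.5).

*Step 2: analytic germs.* Put $k=2m+1$ and write
$$\xi^kH=\sum_{j=0}^{e-1}t^jH_j(\xi,\zeta),$$
where $H_j$ is a polynomial in $\zeta$ with coefficients meromorphic in $\xi$. Replace $t$ by its multiples by the $e$th roots of unity and take Fourier coefficients. By (6.5),
$$|H_j|\le C_1|\xi|^{k-j/e}\big(1+\gamma^{2L}|h|/|\xi|^{2L}\big)$$
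for small complex $\xi\neq0$.

Since $k-j/e>2L$, the function $H_j$ is a real analytic germ. Give it weight $k-j/e$. By (6.1), at real points near $0$,
$$|H_j|\le Bh^{(k-j/e)/2L}.$$
Here $B\ge2$ depends only on $m$ and $\delta$, and in particular not on $\theta$.

*Step 3: relations.* The identity of Lemma 6.4 becomes
$$\xi^{2k}+\Big(\sum_jt^jI_j\Big)^2=t^{e(k-2L)}\big(\gamma^{2L}h-\theta t^{2Le}\big)\sum_jt^jJ_j. \tag{6.6}$$
Reduce modulo $t^e=\xi$ and compare the coefficients of $1,t,\dots,t^{e-1}$. This gives $e$ weighted homogeneous polynomial relations among $h,\xi,I_j,J_j$. Put them in $\mathcal F$ with both signs.

Do this for every $\ell$ in the net and every $\theta$ in a fixed finite grid of $[0,1-\delta/3]$ with mesh less than $\delta^k/(2eB^2)$.

Consider a point of $\Theta$, and denote its coordinates by the names of the corresponding germs. Suppose $\xi\ge\gamma+\delta$ for some $\ell$. Then (6.6) holds at this point with the positive number $t=\xi^{1/e}$.

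Since $0\le h\le1$, the number $\theta^*=\gamma^{2L}h/\xi^{2L}$ lies in $[0,1-\delta/3]$. Since $\xi\le2B$ and $|J_j|\le B$, equation (6.6) gives
$$\delta^k\le\xi^k\le2eB^2|\theta^*-\theta|$$
for every grid point $\theta$. This contradicts the choice of the mesh.

So the projection of $\Theta$ lies in
$$\Pi=\{Y:\ \ell^TY\le\gamma_\ell+\delta\ \text{ for all }\ell\text{ in the net}\}.$$
On $\Pi$ we have $|Y|\le(1+2\delta)/(1-\delta)\le2$. The support function of $\Pi$ therefore exceeds that of $\Sigma$ by at most $5\delta$, as required.

*Step 4: the ellipsoid.* For each of the finitely many $\Pi$, fix an ellipsoid $\{q\le1\}$ in $\mathcal Y$, written as in Section 2, with $q<1$ on $\Pi$ and trace at most $T(\Pi)+\delta$. Lemma 6.3 gives
$$q(y/\kappa)\preceq1,\qquad|y|^2\preceq5\kappa^2 .$$

For large $C$, the germ $C(|\mu|^2+|y|^4)-|x'|^2$ is nonnegative on $V$, and its Hessian has corank at most two. By Theorem 4.3 and (6.4),
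$$|x'|^2\preceq C(\epsilon^2+\kappa^4)\le\kappa^3$$
for small $\epsilon$. Thus
$$(1-\delta)\,q(y/\kappa)+\delta\kappa^{-3}|x'|^2\preceq1$$
at a degree that depends only on $m,D,\delta$.

This ellipsoid has trace at most $\kappa^2(T(\Pi)+\delta)/(1-\delta)+n\kappa^3/\delta$. By (2.1) in $\mathcal Y$, $T(\Pi)\le T(\Sigma)+O(\delta)$. Comparison with (6.2) completes the proof. □

### 6.2. ROOTS OF ARBITRARY CORANK

Without Assumption 6.1 there is a weaker estimate. Its proof adapts known ideas to a moving constraint. Removing a Stengle denominator by taking high powers goes back to [17], and denominators of polynomially bounded size are used in [21].

THEOREM 6.5. *Suppose that $R<\infty$, that the origin is the only real solution of (1.1) for $\epsilon=0$, and that $p(\epsilon)>0$ for $\epsilon>0$. There are constants $C,N_0,\epsilon_0$, depending on the system, such that*
$$p_N(\epsilon)\le(1+\epsilon)\,\epsilon^{-C/N}p(\epsilon)\qquad(N\ge N_0,\ 0<\epsilon\le\epsilon_0).$$

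*Proof.* Apply Theorem 4.2 to the system $\phi=0$, $\mu=0$, $g_2\ge0$. It gives $|x|^{4e}\preceq\sum a_j\mu_j$ with fixed polynomials $a_j$. Since $2a_j\mu_j\preceq\epsilon a_j^2+\mu_j^2/\epsilon$, Lemma 3.1(iii) yields
$$|x|^{4e}\preceq C\epsilon. \tag{6.7}$$

Choose, semialgebraically in $\epsilon$, an ellipsoid $\{q\le1\}$ of trace at most $(1+\epsilon)p(\epsilon)$ with $q<1$ on $\mathcal S(\epsilon)$. Here $q=(x-z)^TP^{-1}(x-z)$ is SOS.

Theorem 4.2 over the field of semialgebraic germs in $\epsilon$ gives $\sigma(1-q)=1+\tau$ with $\sigma,\tau\in\mathcal T$. Since $\sigma=1+\tau+\sigma q$, multiplication by $\sigma$ gives
$$\sigma^2(1-q)=1+\tau',\qquad\tau'\in\mathcal T .$$
For small $\epsilon$ this is a real identity of fixed degree whose coefficients are $O(\epsilon^{-C})$.

The only term of $\tau'$ not allowed in (2.2) has the form $\sigma_3g_1g_2$. Put $\rho=|x|^2/R^2$. Then
$$g_2=R^2(1-\rho)^2(1+\rho+\dots+\rho^{j-1})+\rho^jg_2 .$$
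By Lemma 3.1 and (6.7), for a fixed large $j$ and small $\epsilon$,
$$\tau'\succeq\rho^j\sigma_3g_1g_2\succeq-\epsilon^{-C}\rho^j\succeq-\tfrac12 .$$

Thus $1\preceq2\sigma^2(1-q)$ at a fixed degree. Multiply by $q^k$ and use $t^k(1-t)\le1$ for $t\ge0$:
$$q^k\preceq2\sigma^2q^k(1-q)\preceq2\sigma^2\preceq\epsilon^{-C}.$$
By Lemma 3.1(ii), $q\preceq\epsilon^{-C/k}$ at degree $4k+O(1)$. Take $k=\lfloor N/8\rfloor$. □

## 7. Examples

EXAMPLE 1. This example shows that the degree in Theorem 5.4 must be exponential in $n$. For $n\ge3$ and $r=1$, take the complex system
$$x_1=\mu,\qquad x_2(1-x_2x_3)=0,\qquad x_{i+1}=x_i^D\ \ (3\le i<n),\qquad x_n^D=0 .$$
Here $\Delta=D^n$, and the only solution is $x=(\mu,0,\dots,0)$. So $p^{\mathbb C}(\epsilon)$ is finite for all $\epsilon$.

Suppose an ellipsoid has a certificate (2.2) of degree $N$. Evaluate it at
$$\mu=x_1=0,\qquad x_2=1/t,\qquad x_i=t^{D^{i-3}}\quad(i\ge3),$$
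and let $t\downarrow0$. All equations but the last hold at these points. The right side is therefore at least $-Ct^{D^{n-2}-N}$, while the left side tends to $-\infty$. Hence $p_N^{\mathbb C}(\epsilon)=\infty$ for $N\le\Delta/D^2$.

EXAMPLE 2. Consider the real system
$$x_2^2+x_1^2x_3^2-x_1^4+x_3^6=\mu_1,\qquad x_1^6=\mu_2,\qquad x_2^3=\mu_3. \tag{7.1}$$
For $\mu=0$ its only complex root is the origin, with multiplicity $108$. It satisfies Assumption 6.1, except that the corank is three.

THEOREM 7.1. *Let $0<R\le\infty$. There are $c,\epsilon_0>0$ such that, for the system (7.1),*
$$p_N(\epsilon)\ge c\,\epsilon^{-1/(15N+9)}\,p(\epsilon)\qquad\text{for all }N\ge2\text{ and }0<\epsilon\le\epsilon_0 .$$
*This remains true if a term $\sigma_3g_1g_2$, with $\sigma_3$ SOS, is allowed in (2.2).*

*Proof.* Put $\epsilon=t^6$. On $\mathcal S(\epsilon)$ we have $|x_1|\le t$ and $|x_2|\le t^2$. Also $|x_3|\le t$, since otherwise the first equation gives $\mu_1\ge x_3^6>\epsilon$. The points $(0,0,\pm t)$ belong to $\mathcal S(\epsilon)$. So for small $t$,
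$$t^2\le p(\epsilon)\le9t^2. \tag{7.2}$$

The point $v=(tX,t^2Y,tZ;\,0,\epsilon X^6,\epsilon Y^3)$ satisfies (7.1) whenever
$$Y^2=W(X,Z):=X^4-X^2Z^2-t^2Z^6 .$$
On the rectangle $\frac12\le X\le\frac34$, $|Z|\le\frac14$ we have $\frac1{25}\le W\le\frac13$. Let $\lambda$ be the distribution of $v$ when $(X,Z)$ is uniform on this rectangle and $Y=\pm\sqrt W$ with equal probabilities. For small $t$, both $g_1/\epsilon^2$ and $g_2/R^2$ are at least $\frac12$ on the support of $\lambda$. If $R=\infty$, ignore $g_2$ throughout.

Let $M\ge1$ with $tM^3\le1$. Let $v^*$ be the complex solution with $(X,Y,Z)=(0,\mathrm itM^3,M)$. Evaluated as polynomials at $v^*$,
$$g_1/\epsilon^2=1+t^6M^{18}\in[1,2],\qquad g_2/R^2=1-\frac{(tM)^2-(tM)^6}{R^2}\in[0,1]$$
for small $t$, since $tM\le t^{2/3}$. Define
$$\mathcal L(f)=\int f\,d\lambda+\operatorname{Re}f(v^*).$$
This functional vanishes on the ideal of the equations.

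Let $g$ be $1$, $g_1/\epsilon^2$, $g_2/R^2$ or the product of the last two. For a real polynomial $f$ of degree at most $N/2$,
$$\mathcal L(gf^2)\ge\tfrac14\int f^2d\lambda-2\big(\operatorname{Im}f(v^*)\big)^2. \tag{7.3}$$

Reduce $f$ modulo $Y^2=W$ to the form $f_0(X,Z)+Yf_1(X,Z)$. Giving $X,Y,Z$ the weights $1,3,1$ shows that $\deg f_1\le5N$. Let $\|f_1\|$ be the root mean square of $f_1$ on the rectangle. Then
$$\int f^2d\lambda\ge\|f_1\|^2/25 .$$
Expanding $f_1$ in Legendre polynomials gives, with an absolute constant $C_0\ge1$,
$$|\operatorname{Im}f(v^*)|=tM^3|f_1(0,M)|\le t(C_0M)^{5N+3}\|f_1\| .$$

Now choose $M=t^{-1/(5N+3)}/(15C_0)$, and suppose first that $M\ge1$. Then $tM^3\le1$, and the right side of (7.3) is nonnegative. So $\mathcal L$ is nonnegative on all certificates of degree $N$.

If $\mathcal E(P,z)$ is certified at degree $N$, then $(x_3-z_3)^2\preceq P_{33}$ at the same degree, by the Cauchy–Schwarz inequality. Since $\mathcal L(1)=2$ and $\int x_3\,d\lambda=0$,
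$$2P_{33}\ge z_3^2+(tM-z_3)^2\ge t^2M^2/2 .$$
Thus $p_N(\epsilon)\ge t^2M^2/4$. If $M<1$, the same inequality follows from (7.2).

In both cases (7.2) gives $p_N/p\ge M^2/36=c\,\epsilon^{-1/(15N+9)}$. □

REMARK. By Theorems 6.5 and 7.1, the least degree that keeps $p_N/p$ below a fixed constant greater than one is $O(\log(1/\epsilon))$ for (7.1). It is also at least of that order: the proof gives $p_N/p\ge M^2/36$, and $M$ exceeds any prescribed bound when $N$ is a sufficiently small multiple of $\log(1/\epsilon)$. By (7.2), comparing with $p((1+\delta)\epsilon)$ instead changes only the constants. So Theorem 5.4 has no analogue for real solutions, and Theorem 6.2 does not extend to corank three.
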